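\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Go}{\mathcal{G}}
\newcommand{\Eo}{\mathcal{E}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ze}{\zeta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
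\newtheorem{remark}[theorem]{Remark}

\title{Observer-based boundary control of one-dimensional port-Hamiltonian systems with a prescribed decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-dimensional observer-based boundary control is studied for linear first-order port-Hamiltonian systems on an interval, with a $C^1$ energy density and collocated ports that determine the trace at one end. It is shown that, once a direct feedback term is allowed, strictly positive real controllers give the infinite-dimensional system any exponential decay rate, after a transient whose length does not depend on the rate. The controller follows by early lumping, from a convex problem posed on any minimal port-Hamiltonian model of large enough order and small enough norm-resolvent error. If the derivative of the density is H\"older continuous, the guaranteed rate grows like the logarithm of the smaller of the order and the inverse error. A string is exhibited for which no linear controller exceeds logarithmic growth in its order. The hypotheses are verified for a Timoshenko beam on staggered grids.
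\end{abstract}

\section{Introduction}

Strings, beams and transmission lines that are actuated and measured at their ends can be written as boundary controlled port-Hamiltonian systems (PHS) \cite{LZM,JZ}. Their energy balance has led to a stability theory for passive controllers that needs very little knowledge of the plant \cite{VZLM,RLMZ,AJ}. This theory says much less about how fast the closed loop can be made to decay.

An observer-based controller can be designed before or after discretization. The first approach, late lumping, gives strong guarantees. Backstepping stabilizes diagonal hyperbolic systems in finite time \cite{HDVK}, and a separation principle holds for abstract boundary control systems \cite{FP}, in both cases with infinite-dimensional controllers. When finitely many modes have to be moved, finite-dimensional compensators can be built from the eigenfunctions of the plant \cite{CS}; spectral designs for hyperbolic systems are found in \cite{DFP,RW,BMW}. These designs do not enforce passivity. The second approach, early lumping, works with a discretized model. Its classical convergence theory \cite{Mor} requires uniformly stabilizable models, and spurious high-frequency modes stand in the way of this for standard discretizations of waves \cite{BIW}.

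Toledo, Wu, Ram\'irez and Le Gorrec \cite{TWRL} showed how to avoid spillover in early lumping. Given a state feedback for a PHS model, they select the observer gain so that the controller is strictly positive real (SPR). Their main theorem states that the loop with the infinite-dimensional system is asymptotically stable. The same authors later obtained exponential stability by a design based on linear matrix inequalities \cite{TRWL}, and the method has been carried over to plates \cite{DLW}. To our knowledge, no result of this kind assigns the decay rate of the infinite-dimensional closed loop.

The main result of this paper, Theorem \ref{th:main}, assigns this rate. It covers the plants of the stability theorem of \cite{TWRL}, as well as plants fully actuated at one end only (Assumption \ref{as:ports}). There is a time $T$ such that, for every $\omega>0$ and every minimal PHS model of large enough order $n_c$, an SPR observer-based controller makes the total energy of plant and controller satisfy
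\[
H(t)\le e^{-2\omega(t-T)}H(0).
\]
If the model is also accurate enough, the controller comes from a convex problem posed on the model. No uniform stabilizability is needed. If the derivative of the energy density is H\"older continuous, one can take $\omega$ proportional to $\log n_c$, and Proposition \ref{pr:sharp} shows that this growth cannot be improved over the class. The controller differs from that of \cite{TWRL} in two respects. It has a direct term, which is unavoidable. Also, the designer does not fix the state feedback gain, but may instead prescribe a passive frequency response on a bounded band, up to any tolerance.

Section \ref{s:back} describes the plants and their models. Section \ref{s:main} contains the design and the main result. Section \ref{s:ex} treats the Timoshenko beam and the optimality of the logarithm.

\section{Background on port-Hamiltonian systems}\label{s:back}

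\subsection{Notation}

A hat on a signal denotes its Laplace transform, except in the observer state $\hat x$. The Hardy norms on $\re s>0$ are $\|\cdot\|_\infty$ and $\|\cdot\|_2$, the latter equal to the $L_2$ norm in time. We write $\Eo$ for the operator-valued entire functions of exponential type that are real for real $s$ and bounded on $\re s\ge0$. This class is closed under sums and products, and it contains the transforms of compactly supported signals. By the Phragm\'en--Lindel\"of principle, $\|F(s)\|\le e^{\vartheta|\re s|}\|F\|_\infty$ if $F\in\Eo$ has type at most $\vartheta$.

The letter $M$ denotes positive constants that may change from line to line. They depend only on the plant and on the design data $\Gamma_0,\kappa,T_0$ introduced below. They never depend on the model or on the parameters $\sigma,\Omega,N$.

\subsection{The plant and its approximation}

Let $e=\Lo z$. The plant is
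\begin{equation}\label{plant}
\begin{gathered}
\partial_t z=P_1\partial_\ze e+(P_0-G_0)e,\qquad \ze\in[a,b],\\
W\phi=\begin{pmatrix}u\\0\end{pmatrix},\qquad
y=\begin{pmatrix}I_m&0\end{pmatrix}\widetilde W\phi,\qquad
\phi=\frac1{\sqrt2}\begin{pmatrix}P_1&-P_1\\I&I\end{pmatrix}\begin{pmatrix}e(b)\\e(a)\end{pmatrix}.
\end{gathered}
\end{equation}
Here $z(\ze,t)\in\Real^n$ and $u(t),y(t)\in\Real^m$, with $1\le m\le n$. The matrix $P_1=P_1^T$ is invertible, $P_0=-P_0^T$, $G_0=G_0^T\ge0$, and $\Lo=\Lo^T>0$ is of class $C^1$ on $[a,b]$. The state space $Z=L_2(a,b;\Real^n)$ has the norm $\|z\|^2=\int_a^bz^T\Lo z\,d\ze$.

\begin{assumption}\label{as:ports}
With $\Sigma=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, the $n\times2n$ matrices $W,\widetilde W$ satisfy $W\Sigma W^T=\widetilde W\Sigma\widetilde W^T=0$ and $\widetilde W\Sigma W^T=I$. Moreover, $W\phi=0$ and $y=0$ imply $e(b)=0$.
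\end{assumption}

The first part gives $[e^TP_1e]_a^b=2u^Ty$. The second part is automatic for $m=n$, which is the setting of the stability theorem of \cite{TWRL}.

Given a matrix $D$ with $D+D^T>0$, put $\Theta=(D+D^T)^{-1/2}$ and introduce the wave variables
\begin{equation}\label{waves}
v=\Theta(u+Dy),\qquad w=\Theta(u-D^Ty),\qquad |v|^2-|w|^2=2u^Ty .
\end{equation}
With input $v$ and output $w$, the plant is a boundary control system \cite{LZM}, and
\begin{equation}\label{scat}
\|z(t)\|^2+\int_0^t|w|^2\le\|z(0)\|^2+\int_0^t|v|^2 .
\end{equation}
It is therefore a well-posed linear system \cite{Sta}. Its state is $z(t)=\TT(t)z_0+\Phi_tv$, where $\TT(t)$ and $\Phi_t$ are contractions, and
\[
\begin{pmatrix}\hat z\\\hat w\end{pmatrix}=\Go(s)\begin{pmatrix}z_0\\\hat v\end{pmatrix},\qquad
\Go=\begin{pmatrix}\bR&\bB\\\bC&S\end{pmatrix},\qquad\|S\|_\infty\le1 .
\]
Thus $\Go(s)$ solves the stationary problem in which $\partial_tz$ is replaced by $sz-z_0$. Comparing this problem at $s$ and at $1$ gives, with $\Pi=\diag(I,0)$,
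\begin{equation}\label{resid}
\Go(s)-\Go(1)=(1-s)\Go(1)\Pi\Go(s)=(1-s)\Go(s)\Pi\Go(1).
\end{equation}
The \emph{dual system} has $-P_1,-P_0$ in the differential equation, the same boundary expressions, input $w$ and output $v$. Integration by parts shows that its stationary solution operator is $\Go(\bar s)^*$.

\begin{assumption}\label{as:model}
The model $\dot x=Ax+Bu$, $y=Cx$, of order $n_c$, is minimal (controllable and observable), with $A=(J-R)Q$, $C=B^TQ$, $J=-J^T$, $R=R^T\ge0$ and $Q=Q^T>0$.
\end{assumption}

This is the assumption made in \cite{TWRL}. The model satisfies \eqref{scat} for the norm $(x^TQx)^{1/2}$, and $A_D=A-BDC$ is Hurwitz by LaSalle's principle.

\begin{definition}\label{df:err}
Let $\iota:\Real^{n_c}\to Z$ be a linear isometry for this norm. Let $\Go_d(s)$ map $(z_0,v)$ to $(\iota x,w)$, where $sx-\iota^*z_0=Ax+Bu$ and $y=Cx$. The \emph{error} of the model is $\eps=\|\Go_d(1)-\Go(1)\|$.
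\end{definition}

The blocks of $\Go_d$ that we shall use are $\bR_d=\iota(sI-A_D)^{-1}\iota^*$ and
\[
\bB_d=\iota(sI-A_D)^{-1}B\Theta^{-1},\qquad S_d=I-\Theta^{-1}C(sI-A_D)^{-1}B\Theta^{-1}.
\]

\section{The observer-based controller}\label{s:main}

We look for a Luenberger observer and a state feedback with a direct term,
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+Bu+L(y-C\hat x),\qquad u=-K\hat x-D_c(y-C\hat x).
\end{equation}
The controllers of \cite{TWRL}, with zero reference, have $D_c=0$. The next example explains why we depart from this choice.

\begin{example}
A uniform unit string, clamped at one end and driven by a force at the other, has transfer function $\tanh s$. Under a rational feedback $\hat u=-\mathcal K\hat y$, the roots of $e^{2s}=(\mathcal K(s)-1)/(\mathcal K(s)+1)$ are closed-loop eigenvalues. If $\mathcal K(\infty)=D_c\ne\pm1$, Rouch\'e's theorem gives a sequence of roots whose real parts tend to $\frac12\log|(D_c-1)/(D_c+1)|$. So $D_c=0$ excludes exponential decay, whatever $K$ and $L$ are, and a large rate forces $D_c$ to be close to the characteristic impedance.
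\end{example}

We therefore start from a gain $D$ that absorbs high-frequency waves. Finitely many slow modes remain, and they are removed by a correction small enough to preserve passivity.

\subsection{Technical results}

The first lemma fixes $D$ for the rest of the paper. Its second step adapts the classical high-frequency decoupling of hyperbolic systems \cite{NRL}. The wave speeds are allowed to cross.

\begin{lemma}\label{lm:D}
Under Assumption \ref{as:ports} there is a matrix $D$ with $D+D^T>0$, computed from $P_1,W,\widetilde W$ and $\Lo(b)$, such that the following hold for all $\sigma\ge1$.
\begin{enumerate}
\item[(i)] $\TT$ is exponentially stable, and $\Go$ is meromorphic on $\mathbb C$ and bounded on $\re s\ge0$.
\item[(ii)] The poles of $\Go$ in $\re s\ge-3\sigma$ satisfy $|\im s|\le\Omega_0(\sigma)$ for a finite $\Omega_0(\sigma)$. If $\Lo'$ is H\"older continuous, one can take $\Omega_0(\sigma)=e^{M\sigma}$.
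\item[(iii)] For $j\in\mathbb Z$ there is an open disc $\mathcal D_j^\sigma$, with centre $ij\sigma$ and radius $r_j=r_{-j}\in[2\sigma,3\sigma]$, on whose boundary $\|\Go\|\le e^{M\sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the gain.} Let $E_\pm(\ze)$, of dimensions $n_\pm$, be the positive and negative spectral subspaces of $\Lo P_1$, and let $\pi_+(\ze)$ be the spectral projection onto $E_+$. The matrix $\Lo P_1$ is self-adjoint for the inner product defined by $\Lo^{-1}$, so $\pm e^TP_1e$ is positive definite on $E_\pm$.

Let $\mathcal B$ be the space of pairs $(e(b),e(a))$ that satisfy the $n-m$ homogeneous boundary conditions, and let $\mathcal B_0\subset\mathcal B$ be defined by $u=y=0$. For the form $[e^TP_1e]_a^b$, the space $\mathcal B_0$ is isotropic, of dimension $n-m$, and its orthogonal is $\mathcal B$. The pair $(u,y)$ gives coordinates on $\mathcal B/\mathcal B_0$. By Assumption \ref{as:ports}, $\mathcal B_0=\{0\}\times\mathcal N$. Hence $\mathcal B=\Real^n\times\mathcal N^\perp$, with orthogonality taken for $P_1$.

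The form $P_1$ has $n_+-(n-m)$ positive squares on $\mathcal N^\perp/\mathcal N$. Choose a positive definite subspace $\mathcal N_+\subset\mathcal N^\perp$ of that dimension, and put $\mathcal N_a=\mathcal N\oplus\mathcal N_+$. The $n$-dimensional space $E_-(b)\times\mathcal N_a$ lies between $\mathcal B_0$ and $\mathcal B$, and $u^Ty<0$ on it outside $\mathcal B_0$. Its image in $\mathcal B/\mathcal B_0$ has dimension $m$, so it is a graph $u=-Dy$ with $D+D^T>0$. For this $D$, the boundary conditions with $v=0$ read $\pi_+(b)e(b)=0$ and $e(a)\in\mathcal N_a$.

\emph{Step 2: the characteristic function.} Choose an $\Lo^{-1}$-orthonormal frame adapted to $E_+\oplus E_-$ and as smooth as $\Lo$. In this frame the homogeneous stationary equation is
\[
\xi'=(sA_1+A_2+A_3)\xi .
\]
Here $A_1$ is symmetric and block diagonal, with one positive definite and one negative definite block, $A_2$ is block diagonal, and $A_3$ is block off-diagonal. All three are continuous, and H\"older continuous if $\Lo'$ is. Differentiating $|\xi|^2$ shows that the propagator $\Psi$ is bounded by $Me^{M|\re s|}$. The same holds for the propagator $\Psi_0$ of the equation without $A_3$.

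Let $\Delta(s)$ be the determinant, in fixed bases, of $\pi_+(b)\Psi(s;b,a):\mathcal N_a\to E_+(b)$, with $\Delta=1$ if $n_+=0$. It is entire. By variation of constants and Cramer's rule, $\Go$ is meromorphic and
\begin{equation}\label{cramer}
|\Delta(s)|+\|\Delta(s)\Go(s)\|\le Me^{M|\re s|}.
\end{equation}
Define $\Delta_0$ in the same way from $\Psi_0$. Since $P_1$ is nonnegative on $\mathcal N_a$, the map $\pi_+(a)$ is injective there. As $\Psi_0$ is block diagonal, Liouville's formula gives $|\Delta_0(s)|\ge e^{-M|\re s|}/M$.

The two blocks of $A_1$ have disjoint spectra, so $A_1X-XA_1=-A_3$ has a continuous off-diagonal solution $X$. Let $\varpi(t)$ be $t$ plus its modulus of continuity. Mollifying $X$ at scale $1/|s|$ gives $X_s$ with $\|X_s-X\|+\|X_s'\|/|s|\le M\varpi(1/|s|)$. For large $|s|$, the substitution $\xi=(I+X_s/s)\tilde\xi$ replaces $A_3$ by a term of size $M\varpi(1/|s|)$. Variation of constants now yields
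\[
|\Delta(s)/\Delta_0(s)-1|\le Me^{M|\re s|}\varpi(1/|s|).
\]
There are no poles in $\re s>0$, so (ii) follows.

\emph{Step 3: lower bounds.} A zero of $\Delta$ on $i\Real$ would give an eigenfunction with $v=0$. By \eqref{scat} it has $w=0$, so $e(b)=0$ and it vanishes identically. Together with Step 2, this gives $|\Delta|\ge1/M$ on $i\Real$. By \eqref{cramer} and the Gearhart--Pr\"uss theorem $\TT$ is exponentially stable, and (i) follows from well-posedness.

For (iii) we use the minimum modulus theorem \cite[Ch.~I, Thm.~11]{Lev}. It provides an absolute constant $c$ such that, if $F$ is entire, $F(0)=1$ and $\log|F|\le\ell$ on $|s|\le6r$, then $\log|F|\ge-c\ell$ on $|s|\le r$ outside discs whose radii sum to at most $r/12$. Take $F(s)=\Delta(ij\sigma+s)/\Delta(ij\sigma)$, $r=3\sigma$ and $\ell=M\sigma$. Some circle of radius in $[2\sigma,3\sigma]$ misses the exceptional discs, and \eqref{cramer} concludes. Complex conjugation allows $r_{-j}=r_j$.
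\end{proof}

\begin{definition}\label{df:spr}
The controller
\begin{equation}\label{ctrl}
\dot x_c=A_cx_c+B_cy,\qquad -u=C_cx_c+D_cy
\end{equation}
is \emph{SPR-PH} if $\frac d{dt}x_c^TQ_cx_c\le-2u^Ty-\delta(|x_c|^2+|y|^2)$ along all its trajectories, for some $Q_c=Q_c^T>0$ and $\delta>0$.
\end{definition}

This is the strict positive real inequality. It holds exactly when the controller has the port-Hamiltonian form $A_c=(J_c-R_c)Q_c$, $B_c=F_c-P_c$, $C_c=(F_c+P_c)^TQ_c$, with $J_c=-J_c^T$ and $\left(\begin{smallmatrix}R_c&P_c\\P_c^T&(D_c+D_c^T)/2\end{smallmatrix}\right)>0$. Since $D_c+D^T$ is invertible, the controller is also a state space system from $w$ to $v$. We call its transfer matrix $\Gamma$ the \emph{reflection matrix}. By \eqref{waves}, the inequality is equivalent to
\begin{equation}\label{strict}
\tfrac d{dt}x_c^TQ_cx_c\le|w|^2-|v|^2-\delta'(|x_c|^2+|w|^2)\quad\text{for some }\delta'>0 .
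\end{equation}
The stability part of the next lemma is known \cite{RLMZ,AJ}.

\begin{lemma}\label{lm:loop}
The loop of \eqref{plant} with an SPR-PH controller defines an exponentially stable semigroup $\TT_{cl}$, which is contractive for the energy $H=\frac12\|z\|^2+\frac12x_c^TQ_cx_c$. For fixed $t$, $\TT_{cl}(t)$ is continuous in operator norm with respect to $(A_c,B_c,C_c,D_c)$, with a modulus that depends on the plant only through $D$. The loop with the model is asymptotically stable.
\end{lemma}

\begin{proof}
By \eqref{strict}, $\|\Gamma\|_\infty<1$, so the loop equations for $v$ and $w$ are solved in $L_2$ by a Neumann series. In the resulting formulas the operators of the plant are contractions, and those of the controller are continuous in its matrices. This proves well-posedness and continuity. Adding \eqref{scat} and \eqref{strict} gives contractivity and $x_c,w,v\in L_2(0,\infty)$. Then $z\in L_2(0,\infty;Z)$ by Lemma \ref{lm:D}(i), and Datko's theorem gives exponential stability. For the model, use LaSalle's principle and observability.
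\end{proof}

\begin{lemma}\label{lm:err}
Put $\chi(s)=(1+|s-1|)(1+\|\Go(s)\|)$. If $\eps\chi(s)^2<1/2$, then $s$ is not a pole of $\Go_d$ and $\|\Go_d(s)-\Go(s)\|\le2\eps\chi(s)^2$. Moreover $\|S_d(i\nu)-S(i\nu)\|\le M\sqrt\eps\,(1+|\nu|)$ for all $\nu\in\Real$.
\end{lemma}

\begin{proof}
Both $\Go$ and $\Go_d$ satisfy \eqref{resid}. Hence, away from the poles,
\[
\Go_d(s)-\Go(s)=\big(I+(1-s)\Go_d(s)\Pi\big)\big(\Go_d(1)-\Go(1)\big)\big(I+(1-s)\Pi\Go(s)\big).
\]
The norm $d$ of the left side thus satisfies $d\le\eps\chi^2(1+d)$. This gives the bound, which excludes poles from the open set $\{\eps\chi^2<1/2\}$. The last claim follows from Lemma \ref{lm:D}(i) and $\|S_d-S\|_\infty\le2$.
\end{proof}

We now fix a \emph{target}: a real, stable, strictly proper rational $m\times m$ matrix $\Gamma_0$ with $\gamma_0=\|\Gamma_0\|_\infty<1$, and a tolerance $0<\kappa\le(1-\gamma_0)/8$. The simplest choice is $\Gamma_0=0$, $\kappa=1/8$. The Youla parameter of the target is $Y_0=(I-\Gamma_0S)^{-1}\Gamma_0$. The next lemma approximates it by one with finite memory. The use of finite Laplace transforms for such identities comes from the theory of delay systems \cite{KKT}.

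\begin{lemma}\label{lm:Y}
(i) There are $\tau>0$ and a bounded linear map that assigns to $z_0\in Z$ an input $v\in L_2(0,\tau;\Real^m)$ steering $z_0$ to zero at time $\tau$. We denote the transform of this input, extended by zero, by $\bK(s)z_0$.

(ii) There is $Y\in\Eo$ such that $YS$, $\bB Y$ and $\bB(I+YS)$ belong to $\Eo$, and $\|Y-Y_0\|_\infty\le\kappa/8$.
\end{lemma}

\begin{proof}
(i) We use the sideways energy estimate of \cite{VZLM}. For a classical solution with zero input, $\partial_\ze(z^T\Lo z)=\partial_t(z^TP_1^{-1}z)+O(|z|^2)$. Take $c$ with $c\Lo\ge\pm P_1^{-1}$, and $\tau>2c(b-a)$. Then $F(\ze)=\int_{c(b-\ze)}^{\tau-c(b-\ze)}z^T\Lo z\,dt$ satisfies $F'\ge-MF$, so $F\le MF(b)$. The norm $\|z(t)\|$ is nonincreasing, and $|e(b)|\le M(|v|+|w|)$ by Assumption \ref{as:ports}. Integrating in $\ze$ therefore bounds $\|z(\tau)\|$ by $M$ times the $L_2(0,\tau)$ norm of the output. The same argument for the dual system gives $\|\TT(\tau)^*z\|\le M\|\Phi_\tau^*z\|$. By Douglas' factorization lemma, $-\TT(\tau)$ factors boundedly through $\Phi_\tau$ (see \cite[Ch.~11]{TW}), which is (i). By symmetry, (i) also holds for the dual system.

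(ii) The controlled state and output vanish after time $\tau$. Hence $\bK$ and $X_1=\bR+\bB\bK$ are in $\Eo$. Taking adjoints for the dual system, we also get $\bL\in\Eo$ with $X_2=\bB+\bL S\in\Eo$.

Put $\mathbf E_t(s)=e^{-st}\TT(t)$. Since $e^{st}\bB(s)v_0$ is a trajectory for the input $e^{st}v_0$, we have $(I-\mathbf E_t)\bB v_0=e^{-st}\Phi_t(e^{s\cdot}v_0)$. So $(I-\mathbf E_t)\bB\in\Eo$, with bounds that are locally uniform in $t$. For $\theta>0$ let
\[
\bM=\theta^{-1}(\mathbf E_\theta-\mathbf E_{2\theta}),\qquad Y_1=-\bK\bM\bL,\qquad\text{so that }\|Y_1\|_\infty\le2\|\bK\|_\infty\|\bL\|_\infty/\theta .
\]
The three functions
\[
\bM\bB=\frac1\theta\mathbf E_\theta(I-\mathbf E_\theta)\bB,\qquad
\bR\bM=\frac1\theta\int_\theta^{2\theta}\mathbf E_t\,dt,\qquad
\bB-\bR\bM\bB=\frac1\theta\int_\theta^{2\theta}(I-\mathbf E_t)\bB\,dt
\]
belong to $\Eo$. Hence so do
\[
Y_1S=\bK\bM(\bB-X_2),\quad \bB Y_1=(\bR-X_1)\bM\bL,\quad
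\bB(I+Y_1S)=\bB-(\bR-X_1)\bM(\bB-X_2).
\]
By \eqref{resid}, $S(s)=S(1)+(1-s)\bC(1)\bB(s)$. As $\|S\|_\infty\le1$, it follows that $SF\in\Eo$ whenever $F,\bB F\in\Eo$. Thus $SY_1$ and $S(I+Y_1S)$ are in $\Eo$.

The function $Y_0$ is analytic on $\re s\ge0$ and tends to zero at infinity. It is thus a uniform limit of stable strictly proper rational matrices and, truncating their kernels, of functions $Y_2\in\Eo$. Set $Y=Y_1+(I+Y_1S)Y_2(I+SY_1)$. Then
\[
I+YS=(I+Y_1S)\big(I+Y_2S(I+Y_1S)\big),
\]
so all the required functions are in $\Eo$. It remains to take $Y_2$ close to $Y_0$ and $\theta$ large.
\end{proof}

The controller will be built from Laguerre functions, a standard tool for rational approximation \cite{Mak}. For $T_0>2$ and an integer $N$, put $p=2N/T_0$ and
\[
\Fo_N=\{q(s)/(s+p)^N:\ q\text{ a real polynomial},\ \deg q<N\}.
\]
The same symbol is used for vectors and matrices with such entries.

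\begin{lemma}\label{lm:lag}
Let $\sigma\ge1$ and $p\ge8\sigma$.

(i) For $F\in\Fo_N$ and $r\in\{2,\infty\}$, $\|F(\cdot-4\sigma)\|_r\le e^{8\sigma T_0}\|F\|_r$. For $m\times m$ matrices $F\in\Fo_N$, $\|F(S-S_d)\|_\infty\le MN^2\sqrt\eps\,\|F\|_\infty$.

(ii) Let $\delta=p^{-1/4}$ and $\rho(s)=\big((1-e^{-\delta s})/(\delta s)\big)^2$. There is a linear map $\Po$, from the matrix functions $F\in\Eo$ of type at most $T_0-2$ into $\Fo_N$, such that
\[
\|\Po F-\rho F\|_\infty\le Mp^{-1/2}\|F\|_\infty
\]
and, for $|s|\le p^{1/4}$,
\[
\|\Po F(s)-F(s)\|\le Mp^{-1/4}(1+|s|)e^{T_0|\re s|}\|F\|_\infty .
\]
\end{lemma}

\begin{proof}
(i) Let $\beta=(p-s)/(p+s)$. The function $F/\beta^N$ belongs to the Hardy spaces of the left half-plane, with norm $\|F\|_r$. On $\re s=-4\sigma$ we have $|\beta|^N\le(1+16\sigma/p)^N\le e^{8\sigma T_0}$, which proves the first bound. Next, $F$ is a polynomial in $\beta$ of degree at most $N$ that vanishes at $\beta=-1$. Bernstein's inequality gives $\|F(i\nu)\|\le2Np\|F\|_\infty/|p+i\nu|$, and Lemma \ref{lm:err} concludes.

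(ii) Let $\|F\|_\infty=1$ and $G=\rho F$. Then $\|G(s)\|\le e^{T_0|\re s|}\min(1,4|\delta s|^{-2})$. By the Paley--Wiener theorem, $G$ is the transform of a continuous function $g$ on $\Real$ supported in $[0,T_0]$. With $h=2/p=T_0/N$, Poisson summation gives
\[
G_h(s):=h\sum_{j=0}^{N-1}g(jh)e^{-jhs}=\sum_{l\in\mathbb Z}G(s+i\pi pl).
\]
Hence $\|G_h(s)-G(s)\|\le Mp^{-3/2}e^{T_0|\re s|}$ for $|\im s|\le\pi p/2$. Put $\tilde s=p\operatorname{artanh}(s/p)$, so that $e^{-h\tilde s}=\beta(s)$, and define $\Po F(s)=\frac p{p+s}G_h(\tilde s)$. This function is in $\Fo_N$.

For $|s|\le\sqrt p$, both $\tilde s-s$ and $\frac p{p+s}-1$ are $O(p^{-1/2})$. Cauchy's estimate for $G'$ then gives $\|\Po F(s)-G(s)\|\le Mp^{-1/2}e^{T_0|\re s|}$. For imaginary $s$ with $|s|\ge\sqrt p$, the point $\tilde s$ is imaginary and $\sqrt p/2\le|\tilde s|\le\pi p/2$, so $\Po F(s)$ and $G(s)$ are both $O(p^{-1/2})$. This proves the first estimate. The second follows since $|\rho(s)-1|\le M\delta|s|$ for $\delta|s|\le1$.
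\end{proof}

\subsection{Control by interconnection and its observer-based form}

\begin{definition}[Design problem]\label{df:design}
Let $\sigma\ge1$, $\Omega>0$, $T_0>2$ and $N$ be given, with $p\ge8\sigma$. Call a vector or matrix function $F$ \emph{admissible} if $\bB_dF$ has no pole in the rectangle
\[
\mathcal R=\{|\re s|\le3\sigma,\ |\im s|\le\Omega\}.
\]
The problem is to find admissible $m\times m$ matrices $U,V$, with $U,V-I\in\Fo_N$, such that
\begin{gather}
\|(I-\Gamma_0S_d)U-\Gamma_0\|_\infty\le\kappa,\qquad\|(I-\Gamma_0S_d)V-I\|_\infty\le\kappa,\label{d1}\\
\|V-US_d-I\|_\infty\le e^{-\sigma}.\label{d2}
\end{gather}
\end{definition}

Admissibility consists of linear interpolation conditions at the eigenvalues of $A_D$ in $\mathcal R$, and it does not depend on $\iota$. So this is a finite-dimensional convex feasibility problem, in the spirit of \cite{BB}. Its data are $(A,B,C)$, $D$, the target and four scalars.

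Given a solution, let $X_c$ be the space of admissible $m$-vectors $f\in\Fo_N$. Its dimension is at most $mN$. Consider the controller with state $f_t\in X_c$ defined by
\begin{equation}\label{real}
\partial_tf_t(s)=sf_t(s)-V(s)v(t)+U(s)w(t),\qquad v(t)=\lim_{s\to\infty}sf_t(s).
\end{equation}
The right side is admissible, and it is in $\Fo_N$ because $V(\infty)=I$. So \eqref{real} is a linear system on $X_c$. Substituting $u=\Theta^{-1}v-Dy$ and $w=v-\Theta^{-1}y$ puts it in the form \eqref{ctrl}, with $D_c=D$.

\begin{proposition}\label{pr:pass}
Whatever the error of the model, the controller \eqref{real} is SPR-PH, with a storage function between $\|f\|_2^2/M$ and $M\|f\|_2^2$. Its reflection matrix $\Gamma=V^{-1}U$ satisfies $\|\Gamma-\Gamma_0\|_\infty\le3\kappa$, and $\|U\|_\infty,\|V\|_\infty,\|V^{-1}\|_\infty\le M$.
\end{proposition}

\begin{proof}
The matrix $\Xi=I-\Gamma_0S_d$ has $\|\Xi\|_\infty\le2$ and $\|\Xi^{-1}\|_\infty\le1/(1-\gamma_0)$. So \eqref{d1} gives the bounds on $U$, $V$ and $V^{-1}$. Writing $\Gamma=(\Xi V)^{-1}\Xi U$, it also gives $\|\Gamma-\Gamma_0\|_\infty\le2\kappa/(1-\kappa)\le3\kappa$. Multiplying \eqref{real} by $e^{-st}$ and integrating from any time $t\ge0$, for large $\re s$, we obtain
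\begin{equation}\label{io}
f_t=V\,\widehat{v(t+\cdot)}-U\,\widehat{w(t+\cdot)} .
\end{equation}
In particular $\hat v=V^{-1}f_0+\Gamma\hat w$. If $w=0$, then $v\in L_2$ and $f_t\to0$, so \eqref{real} is stable.

Let $\gamma=(1+\gamma_0)/2$, so that $\|\Gamma\|_\infty\le\gamma-\kappa$. The available storage \cite{Wil}
\[
H_a(f)=\sup_{w\in L_2}\big(\|V^{-1}f+\Gamma\hat w\|_2^2-\gamma^2\|\hat w\|_2^2\big)
\]
is a quadratic form between $\|V^{-1}f\|_2^2$ and $M\|V^{-1}f\|_2^2$. Concatenating inputs shows that $\frac d{dt}H_a(f_t)\le\gamma^2|w|^2-|v|^2$. Since $\gamma<1$, adding a small multiple of a quadratic Lyapunov function of \eqref{real} yields \eqref{strict} and preserves the two-sided bound.
\end{proof}

To pass to the form \eqref{obs} we use invariant subspaces of the closed-loop matrix, a method due to \cite{BF,AA}. We include a proof that it applies generically.

\begin{proposition}\label{pr:obs}
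Under Assumption \ref{as:model}, let \eqref{ctrl} have order $n_c$, and suppose that
\[
A_{cl}=\begin{pmatrix}A-BD_cC&-BC_c\\B_cC&A_c\end{pmatrix}
\]
has a simple real eigenvalue. After an arbitrarily small perturbation of $(A_c,B_c,C_c,D_c)$, a change of coordinates brings \eqref{ctrl} to the form \eqref{obs}.
\end{proposition}

\begin{proof}
Call a complex quadruple exceptional if $A_{cl}$ has a multiple eigenvalue, or an $n_c$-dimensional invariant subspace that meets $\mathbb C^{n_c}\times\{0\}$ or $\{0\}\times\mathbb C^{n_c}$ nontrivially. The exceptional set is algebraic, because the Grassmannian is a projective variety. We show that it is proper.

For a minimal triple, $\bar A=A-BD_cC$ has simple eigenvalues for almost every $D_c$ \cite{DW}. Fix such a $D_c$ and vectors $\xi_1,\xi_2$ for which $(\bar A,B\xi_1,\xi_2^TC)$ is minimal, with transfer function $q/d$. Take a monic $d_c$ of degree $n_c$, with simple roots and coprime to $qd$. Take a minimal realization $(A_c,b_c,c_c)$ of $\alpha/d_c$, and set $B_c=b_c\xi_2^T$, $C_c=\xi_1c_c$. For small $\alpha\ne0$, the characteristic polynomial $dd_c+\alpha q$ of $A_{cl}$ has simple roots, none of them a root of $dd_c$. The two halves of the eigenvector for a root $\lambda$ are nonzero multiples of $(\lambda I-\bar A)^{-1}B\xi_1$ and $(\lambda I-A_c)^{-1}b_c$. By controllability, each of these two families is linearly independent over any $n_c$ distinct values of $\lambda$. This quadruple is therefore not exceptional.

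Real non-exceptional quadruples are thus dense. Choose one close to the given quadruple, so that a real eigenvalue persists. Among the $2n_c$ simple eigenvalues we can then select $n_c$ that form a set closed under conjugation. Their invariant subspace is the graph of a real invertible matrix $X$, and
\[
A_cX+B_cC=X(A-BD_cC-BC_cX).
\]
Put $\hat x=X^{-1}x_c$, $K=C_cX+D_cC$ and $L=X^{-1}B_c+BD_c$. Then $X^{-1}A_cX=A-BK-LC+BD_cC$, and \eqref{ctrl} becomes \eqref{obs}.
\end{proof}

\subsection{Main result}

From now on, $T_0$ is fixed so that $T_0-2$ exceeds the types of $\bK$, $Y$ and $YS$ in Lemma \ref{lm:Y}. The following proposition carries a design made on the model over to the plant.

\begin{proposition}\label{pr:main}
Under Assumptions \ref{as:ports} and \ref{as:model} there are constants $\sigma_0,k,T,M_0\ge1$, depending only on the plant and the target, with the following property. If
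\begin{equation}\label{param}
\sigma\ge\sigma_0,\qquad\Omega\ge\max\{e^\sigma,\Omega_0(\sigma)+7\sigma\},\qquad N\ge\Omega^k,\qquad\eps\le N^{-5},
\end{equation}
then the design problem is feasible, and for each of its solutions the loop of \eqref{plant} and \eqref{real} satisfies $\|\TT_{cl}(T)\|\le M_0e^{-\sigma}$.
\end{proposition}

\begin{proof}
The constants $M$ do not depend on $k$ or $\sigma_0$, which are taken large at the end. Note that $e^{M\sigma}\le\Omega^M$. We write $\oint$ for a contour integral divided by $2\pi i$.

\emph{Step 1: the interpolation conditions.} Let $\Oo$ be the union of the discs $\mathcal D_j^{3\sigma}$ with $|j|\le\lceil\Omega/(3\sigma)\rceil$. It contains $\mathcal R$. On its closure $|\re s|\le9\sigma$ and $|s|\le M\Omega\le p^{1/4}$. Its boundary has length at most $M\Omega$. On this boundary, Lemmas \ref{lm:D} and \ref{lm:err} give $\|\Go\|\le\Omega^M$ and $\|\Go_d-\Go\|\le\Omega^M\eps$.

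Let $Z_d$ be the image under $\iota$ of the real spectral subspace of $A_D$ associated with $\Oo$. The map $\Lambda F=\oint_{\partial\Oo}\bB_dF\,ds$ sends real vector functions into $Z_d$. If $\Lambda F=0$, then $\oint_{\partial\Oo}s^j\bB_dF\,ds=\iota A_D^j\iota^*\Lambda F=0$ for all $j\ge0$. In that case $\bB_dF$ has no pole in $\Oo$, and $F$ is admissible.

By the bounds above and Lemma \ref{lm:lag}(ii), there is $\eta=\Omega^MN^{-1/4}$ such that
\[
\Big\|\oint_{\partial\Oo}(\Go_d-\Go)\,ds\Big\|\le\eta,\qquad
\Big\|\Lambda\Po F-\oint_{\partial\Oo}\bB F\,ds\Big\|\le\eta\|F\|_\infty
\]
for all $F$ in the domain of $\Po$. The functions $\bB Y$, $\bB(I+YS)$ and $\bR+\bB\bK$ are entire, and $\oint_{\partial\Oo}\bR_d\,ds$ is the identity on $Z_d$. Therefore
\[
\|\Lambda\Po Y\|+\|\Lambda(I+\Po(YS))\|\le M\eta,\qquad
\|z+\Lambda\Po(\bK z)\|\le M\eta\|z\|\quad(z\in Z_d).
\]
Once $M\eta\le1/2$, the second inequality shows that every $z\in Z_d$ equals $\Lambda F$ for some $F\in\Fo_N$ with $\|F\|_\infty\le M\|z\|$. Subtract such corrections from the columns of $\Po Y$ and $I+\Po(YS)$. We obtain admissible $U,V$ with $U,V-I\in\Fo_N$ and
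\begin{equation}\label{near}
\|U-\rho Y\|_\infty+\|V-I-\rho YS\|_\infty\le M\eta .
\end{equation}

\emph{Step 2: the norm conditions.} By \eqref{near} and Lemma \ref{lm:lag}(i),
\[
\|V-US_d-I\|_\infty\le M\eta+MN^{-1/2},
\]
which is at most $\Omega^{-1}\le e^{-\sigma}$ for large $k$. This is \eqref{d2}. On the imaginary axis $|\rho|\le1$, and $\Gamma_0$ and $Y_0$ are $O(1/(1+|s|))$. Hence $\|(\rho-1)Y_0\|_\infty\le Mp^{-1/4}$ and $\|\Gamma_0(S-S_d)\|_\infty\le M\sqrt\eps$. In particular, $U$ and $V$ are within $\kappa/8+M\eta$ of $Y_0$ and $I+Y_0S$. Since $(I-\Gamma_0S)Y_0=\Gamma_0$ and $(I-\Gamma_0S)(I+Y_0S)=I$, both norms in \eqref{d1} are at most $\kappa/4+M\eta\le\kappa$. The problem is feasible.

\emph{Step 3: the closed-loop input.} Now let $(U,V)$ be any solution, and let $\|z_0\|^2+\|f_0\|_2^2\le1$. By \eqref{d2} and Lemma \ref{lm:lag}(i), $\|V-US-I\|_\infty\le2e^{-\sigma}\le1/2$. Let $v_1$ be the closed-loop input $v$ minus the null control of $z_0$. Then $v(t)=v_1(t)$ and $z(t)=\Phi_tv_1$ for $t\ge\tau$. From \eqref{io} and $\hat w=\bC z_0+S\hat v$ we get
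\[
(V-US)\hat v_1=\hat g,\qquad\hat g:=f_0-V\bK z_0+U(\bC+S\bK)z_0 .
\]
Here $\bK z_0$ and $(\bC+S\bK)z_0$ are transforms of signals supported in $[0,\tau]$, of norm at most $M$. They are entire, so $\hat g$ is admissible. Proposition \ref{pr:pass} and Lemma \ref{lm:lag}(i) give
\begin{equation}\label{g}
\|g\|_{L_2}\le M,\qquad\|e^{4\sigma t}g\|_{L_2}\le e^{M\sigma},\qquad\|v_1-g\|_{L_2}\le Me^{-\sigma}.
\end{equation}

\emph{Step 4: the input $g$ leaves the plant almost at rest.} Let $T_1>0$, let $\psi\in L_2(0,1;Z)$ have norm one, and put $\check\psi(s)=\int_0^1e^{st}\psi(t)\,dt$. Extend the inner product of $Z$ bilinearly. By Parseval's identity,
\[
\mathcal I:=\int_0^1\langle\Phi_{T_1+t}\,g,\psi(t)\rangle\,dt=\frac1{2\pi i}\int_{i\Real}\varphi(s)\,ds,\qquad
\varphi(s)=e^{sT_1}\langle\bB(s)\hat g(s),\check\psi(s)\rangle .
\]
Let $a_j$ and $b_j$ be the suprema of $|\hat g|$ and $\|\check\psi\|$ on $\mathcal D_j^\sigma$. Apply the mean value inequality on discs of radius $\sigma$. The enlarged discs have bounded overlap and lie in $|\re s|\le4\sigma$, so Plancherel's theorem and \eqref{g} give
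\[
\sum_j(a_j^2+b_j^2)\le\frac M{\sigma^2}\iint_{|\re s|\le4\sigma}\big(|\hat g|^2+\|\check\psi\|^2\big)\le e^{M\sigma}.
\]
Let $\Oo_l$ be the part of $\bigcup_{|j|\le l}\mathcal D_j^\sigma$ in $\re s<0$, and put $l_0=\lceil\Omega_0(\sigma)/\sigma\rceil+3$. By Lemma \ref{lm:D}(ii), the discs with $|j|>l_0$ contain no pole of $\varphi$. So $\oint_{\partial\Oo_l}\varphi\,ds$ does not depend on $l\ge l_0$. The closure of $\Oo_{l_0}$ lies in $\mathcal R$, where $\bB_d\hat g$ is analytic. For $l=l_0$ we may thus replace $\bB$ by $\bB-\bB_d$, and Lemma \ref{lm:err} bounds the integral by $\Omega^M\eps$.

The boundary of $\Oo_l$ consists of a segment of $i\Real$ and of arcs on which $\|\bB\|\le e^{M\sigma}$. Where $|\im s|\le l\sigma$, these arcs lie in $\re s\le-\sigma$. They contribute at most $e^{M\sigma-\sigma T_1}\sum_ja_jb_j$. The remaining arcs belong to circles with $l-3\le|j|\le l$, and their contribution tends to zero as $l\to\infty$. Hence
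\[
|\mathcal I|\le\Omega^M\eps+e^{(M-T_1)\sigma},
\]
with $M$ independent of $T_1$. Fix $T_1\ge\tau$ so large that $e^{(M-T_1)\sigma}\le e^{-\sigma}$ and, by \eqref{g}, $\|g\|_{L_2(T_1,\infty)}\le e^{-\sigma}$. Since $\psi$ is arbitrary, there is $t_1\in[T_1,T_1+1]$ with $\|\Phi_{t_1}g\|\le2e^{-\sigma}$.

\emph{Step 5: conclusion.} By \eqref{g}, both $\|z(t_1)\|$ and $\|v\|_{L_2(t_1,\infty)}$ are at most $Me^{-\sigma}$. The same bound follows for $\|w\|_{L_2(t_1,\infty)}$ from \eqref{scat}, and then for $\|f_{t_1}\|_2$ from \eqref{io}. The energy is nonincreasing, and by Proposition \ref{pr:pass} it is equivalent to $\|z\|^2+\|f\|_2^2$ up to a factor $M$. This proves the claim with $T=T_1+1$.
\end{proof}

\begin{remark}\label{rm:exact}
Definition \ref{df:design} and Propositions \ref{pr:pass} and \ref{pr:main} remain valid with the plant in place of the model, that is, with $\Go_d=\Go$ and $\eps=0$. In Step 1, $\iota$ is then the identity and $A_D$ is the generator of $\TT$, whose resolvent is compact. The stated properties of $\Lambda$ follow from $\bB(s)=\bB(1)+(1-s)\bR(s)\bB(1)$.
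\end{remark}

\begin{theorem}\label{th:main}
Let the plant \eqref{plant} satisfy Assumption \ref{as:ports}, and fix a target $(\Gamma_0,\kappa)$. There are $T>0$ and, for each $\omega>0$, a number $n_*(\omega)$ such that every model satisfying Assumption \ref{as:model} with $n_c\ge n_*(\omega)$ admits gains $K,L,D_c$ with the following properties.
\begin{enumerate}
\item[(i)] $A-BK$ and $A-LC$ are Hurwitz. The controller \eqref{obs} is SPR-PH, so it exponentially stabilizes every plant \eqref{plant} with $m$ inputs that satisfies Assumption \ref{as:ports}. Its reflection matrix satisfies $\|\Gamma-\Gamma_0\|_\infty\le4\kappa$.
\item[(ii)] In closed loop with the given plant, for all initial states $(z_0,\hat x_0)$, the energy $H=\frac12\|z\|^2+\frac12\hat x^TQ_c\hat x$ is nonincreasing and
\[
H(t)\le e^{-2\omega(t-T)}H(0),\qquad t\ge0 .
\]
\item[(iii)] If the error of the model satisfies $\eps\le1/n_*(\omega)$, then the design problem for this model is feasible, and such gains are obtained from any of its solutions. The parameters $T_0,\sigma,\Omega,N$ depend only on the plant, the target and $\omega$.
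\end{enumerate}
If $\Lo'$ is H\"older continuous, one can take $n_*(\omega)\le e^{M(1+\omega)}$.
\end{theorem}

\begin{proof}
Take $T$ from Proposition \ref{pr:main} and $\sigma=\max\{\sigma_0,\omega T+\log(2M_0)\}$. Take the smallest $\Omega$ and $N$ allowed by \eqref{param}, and put $n_*=\max\{N^5,mN+1\}$. The last assertion of the theorem follows from Lemma \ref{lm:D}(ii).

If $\eps\le1/n_*$, take any solution of the design problem for the model. Otherwise take one for the plant, as in Remark \ref{rm:exact}. Propositions \ref{pr:pass} and \ref{pr:main} give an SPR-PH controller of order less than $n_c$ with $\|\TT_{cl}(T)\|\le\frac12e^{-\omega T}$.

Raise its order to $n_c$ by adding decoupled scalar states. Choose their eigenvalues real, distinct, below $-\omega-1/T$, and outside the spectrum of the loop with the model. The bound and the SPR-PH property are unchanged, and Proposition \ref{pr:obs} now applies. For a small enough perturbation, the strict inequality of Definition \ref{df:spr} persists with the same storage function, and $\Gamma$ moves by at most $\kappa$. By Lemma \ref{lm:loop} we also keep $\|\TT_{cl}(T)\|\le e^{-\omega T}$. Express the storage function in the coordinates $\hat x$. Contractivity gives $\|\TT_{cl}(t)\|\le e^{-\omega T\lfloor t/T\rfloor}\le e^{-\omega(t-T)}$, which is (ii).

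Finally, the loop with the model is stable by Lemma \ref{lm:loop}. In the coordinates $(x,x-\hat x)$ its matrix is block triangular, with diagonal blocks $A-BK$ and $A-LC$. Both are therefore Hurwitz.
\end{proof}

\begin{remark}
An existing passive tuning can be retained. Let $\mathcal K_0$ be the transfer matrix of a stable positive real controller, such as one of \cite{TWRL}. Its reflection matrix $\Theta(\mathcal K_0-D)(\mathcal K_0+D^T)^{-1}\Theta^{-1}$ has norm at most one. Multiplying it by $(\mu-1)/(s+\mu)$, with $\mu>1$, gives a target $\Gamma_0$. For large $\mu$ and small $\kappa$, the controllers of Theorem \ref{th:main} are as close as desired to $\mathcal K_0$ on a given bounded frequency band, for every $\omega$. Both $T$ and $n_*$ depend on this choice.
\end{remark}

\begin{remark}
The rate $\omega$ concerns the loop with the infinite-dimensional plant. The matrices $A-BK$ and $A-LC$ are only claimed to be Hurwitz. Spurious modes of the model may stay close to the imaginary axis, and this is why uniform stabilizability is not required.
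\end{remark}

\section{Example: the Timoshenko beam and a string}\label{s:ex}

As in \cite{TWRL}, consider a Timoshenko beam clamped at $a$ and controlled by a force and a torque at $b$:
\[
\partial_tz_1=\partial_\ze e_2-e_4,\quad\partial_tz_2=\partial_\ze e_1,\quad\partial_tz_3=\partial_\ze e_4,\quad\partial_tz_4=\partial_\ze e_3+e_1 .
\]
Here $\Lo=\diag(k_s,1/\varrho,EI,1/I_\varrho)$ contains the shear stiffness, mass density, bending stiffness and rotary inertia. The boundary conditions are $e_2(a)=e_4(a)=0$, $u=(e_1(b),e_3(b))$ and $y=(e_2(b),e_4(b))$. Assumption \ref{as:ports} holds with $n=4$ and $m=2$. Lemma \ref{lm:D} gives $D=\diag(\sqrt{k_s\varrho},\sqrt{EI\,I_\varrho})$, evaluated at $b$.

\subsection{Discretization and decay rate}

We use the staggered grids of \cite{TRLK,TWRL}. Let $h=(b-a)/(n_d+\frac12)$ and $n_c=4n_d$. For $1\le j\le n_d$, place $z_{1,j},z_{3,j}$ at $a+(j-\frac12)h$ and $z_{2,j},z_{4,j}$ at $a+jh$, and sample $\Lo$ at these points. The model is
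\begin{align*}
\dot z_{1,j}&=\frac{e_{2,j}-e_{2,j-1}}h-\frac{e_{4,j}+e_{4,j-1}}2,&\dot z_{2,j}&=\frac{e_{1,j+1}-e_{1,j}}h,\\
\dot z_{3,j}&=\frac{e_{4,j}-e_{4,j-1}}h,&\dot z_{4,j}&=\frac{e_{3,j+1}-e_{3,j}}h+\frac{e_{1,j+1}+e_{1,j}}2,
\end{align*}
with $e_{2,0}=e_{4,0}=0$, $u=(e_{1,n_d+1},e_{3,n_d+1})$ and $y=(e_{2,n_d}+\frac h2e_{4,n_d},\,e_{4,n_d})$.

\begin{proposition}\label{pr:beam}
This model satisfies Assumption \ref{as:model}, and $\eps\le Mh^{1/2}$. Consequently, for $C^1$ coefficients, the design on the model reaches any decay rate on the beam once $n_c$ is large enough. If the derivatives of the coefficients are H\"older continuous, it reaches the rate $(\log n_c)/M$ for all large $n_c$.
\end{proposition}

\begin{proof}
Summation by parts shows that the model is a PHS with $R=0$ and $x^TQx=h\sum e_{i,j}z_{i,j}$. If $u$ and $y$ vanish identically, the equations force the states to vanish successively for $j=n_d,\dots,1$. So the model is observable and, since $R=0$, controllable.

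Define $\iota x$ by making each component of $\Lo^{1/2}\iota x$ equal to its nodal value on the cell of length $h$ centred at the node, and zero on the remaining half cell. This is an isometry. Let $x$ solve the discrete stationary problem at $s=1$, with data $(z_0,v)$ of norm one. The energy balance bounds $x$, $u$ and $y$ by $M$, and the equations then bound the difference quotients in the discrete $L_2$ norm.

Let $\tilde e$ be the piecewise linear interpolant of the $e_{i,j}$, extended by constants, and let $\tilde z=\Lo^{-1}\tilde e$. Then $\|\tilde e\|_{H^1}\le M$, so $\|\tilde z-\iota x\|\le Mh^{1/2}$. The cells of $z_1,z_3$ are the interpolation intervals of $e_2,e_4$, and conversely. Hence
\[
\|\tilde z-P_1\tilde e'-P_0\tilde e-\iota\iota^*z_0\|\le Mh^{1/2}.
\]
Moreover $\tilde e$ satisfies the clamping conditions, and its ports are $u$ and $y+O(h)$. Thus $\Go_d(1)(z_0,v)$ is within $Mh^{1/2}$ of $\Go(1)(\iota\iota^*z_0,v)$. Finally, $\|(I-\iota\iota^*)z\|\le Mh^{1/2}\|z\|_{H^1}$, and the state component of $\Go(1)^*$ is bounded into $H^1$ because it solves the dual problem. By duality, replacing $\iota\iota^*z_0$ by $z_0$ costs another $Mh^{1/2}$. The remaining claims follow from Theorem \ref{th:main}.
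\end{proof}

\subsection{Optimality of the logarithm}

Deleting the third and fourth components gives a string, to which Proposition \ref{pr:beam} applies with the same proof. Take $[a,b]=[0,3]$ and $\Lo=\diag(\vartheta^2,\vartheta^{-2})$, where $\vartheta(\ze)=\cosh(1-\ze)$ on $[0,1]$ and $\vartheta=1$ on $[1,3]$. Then $\Lo'$ is Lipschitz continuous, so our design reaches the rate $(\log n_c)/M$. The next result shows that neither passivity nor early lumping costs more than a constant factor for this plant.

\begin{proposition}\label{pr:sharp}
For this string and any controller \eqref{ctrl} of order $n_c$, passive or not, the closed loop has an eigenvalue with $\re s\ge-3\log(n_c+1)-M$.
\end{proposition}

\begin{proof}
For a solution proportional to $e^{st}$, the function $\psi=\vartheta e_2$ satisfies $\psi(0)=0$ and $\psi''=(s^2+\mathbf 1_{[0,1]})\psi$, with $y=\psi(3)$ and $u=\psi'(3)/s$. For large $|s|$ let $\mu=s\sqrt{1+s^{-2}}$ and $r=(\mu+s)^{-2}$. Starting from $\psi=\sinh(\mu\ze)$ on $[0,1]$, one finds, up to a common nonzero factor,
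\[
u+y=(e^\mu+re^{-\mu})e^{2s},\qquad u-y=(e^{-\mu}+re^\mu)e^{-2s}.
\]
Let $\mathcal K$ be the transfer function of the controller, $d=\det(sI-A_c)$ and $\alpha_\pm=d\,(1\pm\mathcal K)$. The polynomials $\alpha_\pm$ have degree at most $n_c$ and are not both zero. A point with $d(s)\ne0$ is an eigenvalue if $\alpha_+(u+y)+\alpha_-(u-y)=0$, that is, if
\begin{equation}\label{cubic}
\sum_{j=0}^3c_j(s)e^{2js}=0,\qquad
(c_0,c_1,c_2,c_3)=(\alpha_-e^{s-\mu},\ \alpha_-re^{\mu-s},\ \alpha_+re^{s-\mu},\ \alpha_+e^{\mu-s}).
\end{equation}

Let $q=\max\{n_c,q_0\}$, where $q_0$ is a large absolute constant. The nonzero polynomials among $d,\alpha_\pm$ have at most $3q$ roots in total. So there is $\nu\in[q^3,2q^3]$ such that $i\nu$ is at distance at least $q^2/7$ from all of them. On the disc $|s-i\nu|\le4\log q$ we then have $d\ne0$, and $|c_j'/c_j|\le M/q$ for each nonzero $c_j$. Hence on this disc
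\begin{equation}\label{frozen}
c_j(s)=c_j(i\nu)\big(1+O(q^{-1}\log q)\big).
\end{equation}

Put $P(\xi)=\sum_jc_j(i\nu)\xi^j$. Since $|r(i\nu)|\ge q^{-6}/M$, two coefficients of $P$ have modulus at least $q^{-6}/M$ times the largest. If $P$ has no root in $\lambda^{-1}\le|\xi|\le\lambda$, with $\lambda$ large, then factoring $P$ shows that one coefficient exceeds all the others by a factor $\lambda/M$. So $P$ has such a root for $\lambda=Mq^6$. Thus $P(e^{2s})$ has a zero $s_1$ with $|\re s_1|\le3\log q+M$ and $|\im s_1-\nu|\le\pi$.

The zeros of $P(e^{2s})$ form at most three progressions of step $i\pi$. So some circle about $s_1$, of radius at most one, stays at distance at least $1/10$ from all of them. On this circle $|e^{2s}-\xi_l|\ge(|e^{2s}|+|\xi_l|)/M$ for every root $\xi_l$ of $P$. Multiplying these inequalities gives
\[
|P(e^{2s})|\ge M^{-1}\sum_j|c_j(i\nu)e^{2js}|.
\]
For large $q_0$, \eqref{frozen} and Rouch\'e's theorem give a root of \eqref{cubic} inside the circle.
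\end{proof}

\section{Conclusion}

For the boundary controlled PHS of Assumption \ref{as:ports}, an SPR observer-based controller with a direct term can impose any exponential decay rate on the infinite-dimensional system. It is obtained from a convex problem on a minimal PHS model of sufficient order and accuracy. Whenever this problem is feasible, the controller is free of spillover, however poor the model. When $\Lo'$ is H\"older continuous, the attainable rate grows at least logarithmically with the order, and one string shows that no faster growth holds throughout the class. The constants in \eqref{param} depend on the plant and have not been evaluated numerically. Faster growth for particular smooth plants is not excluded.

\begin{thebibliography}{99}\small
\bibitem{AA} D. Alazard, P. Apkarian, Exact observer-based structures for arbitrary compensators, Int. J. Robust Nonlinear Control 9 (1999).
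\bibitem{AJ} B. Augner, B. Jacob, Stability and stabilization of infinite-dimensional linear port-Hamiltonian systems, Evol. Equ. Control Theory 3 (2014).
\bibitem{BIW} H. T. Banks, K. Ito, C. Wang, Exponentially stable approximations of weakly damped wave equations, in Estimation and Control of Distributed Parameter Systems, Birkh\"auser, 1991.
\bibitem{BMW} M. C. Belhadjoudja, M. Maghenem, E. Witrant, Spectral boundary observer for counter-flow heat exchangers, arXiv:2604.26863 (2026).
\bibitem{BF} D. J. Bender, R. A. Fowell, Computing the estimator-controller form of a compensator, Int. J. Control 41 (1985).
\bibitem{BB} S. Boyd, C. Barratt, Linear Controller Design: Limits of Performance, Prentice Hall, 1991.
\bibitem{CS} R. F. Curtain, D. Salamon, Finite-dimensional compensators for infinite-dimensional systems with unbounded input operators, SIAM J. Control Optim. 24 (1986).
\bibitem{DW} E. J. Davison, S. H. Wang, Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback, IEEE Trans. Automat. Control 18 (1973).
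\bibitem{DLW} I. Diaz Alastuey, Y. Le Gorrec, Y. Wu, Observer-based state feedback controller for a Mindlin plate model in port-Hamiltonian framework, arXiv:2604.25339 (2026).
\bibitem{DFP} M. Dus, F. Ferrante, C. Prieur, Spectral stabilization of linear transport equations with boundary and in-domain couplings, C. R. Math. 360 (2022).
\bibitem{FP} M. Fkirine, L. Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189 (2026).
\bibitem{HDVK} L. Hu, F. Di Meglio, R. Vazquez, M. Krstic, Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs, IEEE Trans. Automat. Control 61 (2016).
\bibitem{JZ} B. Jacob, H. Zwart, Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces, Birkh\"auser, 2012.
\bibitem{KKT} E. W. Kamen, P. P. Khargonekar, A. Tannenbaum, Proper stable Bezout factorizations and feedback control of linear time-delay systems, Int. J. Control 43 (1986).
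\bibitem{LZM} Y. Le Gorrec, H. Zwart, B. Maschke, Dirac structures and boundary control systems associated with skew-symmetric differential operators, SIAM J. Control Optim. 44 (2005).
\bibitem{Lev} B. Ya. Levin, Distribution of Zeros of Entire Functions, Amer. Math. Soc., 1980.
\bibitem{Mak} P. M. M\"akil\"a, Approximation of stable systems by Laguerre filters, Automatica 26 (1990).
\bibitem{Mor} K. A. Morris, Design of finite-dimensional controllers for infinite-dimensional systems by approximation, J. Math. Systems Estim. Control 4 (1994).
\bibitem{NRL} A. F. Neves, H. de S. Ribeiro, O. Lopes, On the spectrum of evolution operators generated by hyperbolic systems, J. Funct. Anal. 67 (1986).
\bibitem{RLMZ} H. Ram\'irez, Y. Le Gorrec, A. Macchelli, H. Zwart, Exponential stabilization of boundary controlled port-Hamiltonian systems with dynamic feedback, IEEE Trans. Automat. Control 59 (2014).
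\bibitem{RW} M. Riesmeier, F. Woittennek, Late lumping of observer-based state feedback for boundary control systems, arXiv:2211.13784 (2022).
\bibitem{Sta} O. Staffans, Well-Posed Linear Systems, Cambridge University Press, 2005.
\bibitem{TWRL} J. Toledo, Y. Wu, H. Ram\'irez, Y. Le Gorrec, Observer-based boundary control of distributed port-Hamiltonian systems, Automatica 120 (2020); arXiv:1910.04193.
\bibitem{TRWL} J. Toledo-Zucco, H. Ram\'irez, Y. Wu, Y. Le Gorrec, Linear matrix inequality design of exponentially stabilizing observer-based state feedback port-Hamiltonian controllers, IEEE Trans. Automat. Control 68 (2023), 6184--6191.
\bibitem{TRLK} V. Trenchant, H. Ram\'irez, Y. Le Gorrec, P. Kotyczka, Finite differences on staggered grids preserving the port-Hamiltonian structure with application to an acoustic duct, J. Comput. Phys. 373 (2018).
\bibitem{TW} M. Tucsnak, G. Weiss, Observation and Control for Operator Semigroups, Birkh\"auser, 2009.
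\bibitem{VZLM} J. A. Villegas, H. Zwart, Y. Le Gorrec, B. Maschke, Exponential stability of a class of boundary control systems, IEEE Trans. Automat. Control 54 (2009).
\bibitem{Wil} J. C. Willems, Dissipative dynamical systems, Parts I and II, Arch. Rational Mech. Anal. 45 (1972).
\end{thebibliography}

\end{document}
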